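\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\tran{^{\mathsf{T}}}
\def\w{\boldsymbol{w}}
\def\bsigma{\boldsymbol{\sigma}}
\def\real{\mathbb{R}}
\def\Ex{\mathbb{E}\,}
\def\cA{\mathcal{A}}
\def\dist{\mathrm{dist}}
\def\define{\stackrel{\Delta}{=}}

\title{Stochastic Learning under Random Reshuffling\\ without Smoothness or Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant step-size $\mu$, random reshuffling lowers the steady-state mean-square error of stochastic gradient learning from $O(\mu)$ to $O(\mu^2)$, provided that the losses are smooth and the risk is strongly convex. This work shows that both conditions can be dropped when the losses curve along finitely many directions. This class contains every linear model with a convex loss, softmax and max-margin models, and all convex piecewise linear-quadratic functions. For such losses the iterates stay within $O(\mu)$ of the subgradient flow for all time. The constant is identified geometrically, and it is optimal up to a universal factor when the losses may change between epochs. For regularized problems such as the support vector machine, the squared error after $T$ iterations on $N$ samples is of order $N/T^2$, up to logarithms and problem constants. For arbitrary convex semi-algebraic losses with a strongly convex risk, the $O(\mu^2)$ law holds after almost every linear perturbation. We also give a problem on which reshuffling attains $O(\mu^2)$ while uniform sampling and a fixed order are both limited to order $\mu$.
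\end{abstract}

\begin{IEEEkeywords}
Random reshuffling, subgradient method, non-smooth losses, mean-square performance, subgradient flow.
\end{IEEEkeywords}

\section{MOTIVATION}
Let $Q_n:\real^M\to\real$ be the convex loss of the $n$-th of $N$ training samples. The aim is to find a minimizer $w^\star$ of the empirical risk
\begin{equation}
J(w)\define\frac1N\sum_{n=1}^N Q_n(w).
\end{equation}
Random reshuffling draws an independent uniform permutation $\bsigma^k$ for each epoch $k\ge1$ and computes
\begin{equation}\label{rr}
\w_i^k=\w_{i-1}^k-\mu\, g_i^k,\qquad g_i^k\in\partial Q_{\bsigma^k(i)}(\w_{i-1}^k),\qquad i=1,\dots,N,
\end{equation}
with $\w_0^{k+1}=\w_N^k$. Subgradients are chosen by any fixed measurable rule, and $\w_0^1$ is deterministic. Uniform sampling instead draws a new independent index at every step. Accuracy is measured by the mean-square deviation
\begin{equation}
{\rm MSD}\define\limsup_{k\to\infty}\,\max_{0\le i\le N}\Ex\|\w_i^k-w^\star\|^2 .
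\end{equation}

Ying, Yuan, Vlaski and Sayed \cite{ying} proved that reshuffling gives ${\rm MSD}=O(\mu^2)$, against $O(\mu)$ for uniform sampling. The counterpart for decaying step-sizes is the $O(1/k^2)$ rate observed in \cite{bottou} and established in \cite{gop}. The bound in \cite{ying} requires $\delta$-Lipschitz gradients and a $\nu$-strongly convex risk, and it grows like $(\delta/\nu)^2$. Later works determined the dependence on $N$ and weakened other conditions \cite{mkr,rajput,cha,liu26,li26}, but they keep the sample losses smooth. A common non-smooth regularizer can be added if it is handled by one proximal step per epoch \cite{proxrr,li26}.

These conditions exclude the hinge, absolute-value and quantile losses, as well as unregularized logistic regression. The standard non-smooth guarantees show no gain from reshuffling. For a strongly convex risk, the bound of \cite{nedic} is $O(\mu)$ unless $J$ grows linearly in every direction, and $O(\mu)$ is also the level of uniform sampling \cite{yingsub}. Liu and Zhou \cite{liuzhou} bound the excess risk after $T$ reshuffled iterations by $\widetilde O(\sqrt N/T)$, which is larger than the $\widetilde O(1/T)$ of uniform sampling. Approximation by the continuous-time flow is known on bounded time intervals \cite{josz}. The obstacle is that smooth analyses replace the gradient at $\w_{i-1}^k$ by the gradient at a nearby point. Across a kink, this replacement causes an error of order one, however small $\mu$ is.

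We show that the $O(\mu^2)$ law does not depend on this replacement. The errors need not be small. It suffices that they all have a favorable sign along one direction, and such a direction exists when the losses curve along finitely many directions.

The closest earlier result is due to Sharifnassab, Tsitsiklis and Golestani \cite{stg}. They show that an additive disturbance moves the subgradient flow of a \emph{piecewise linear} convex function by at most a constant times the supremum of its running integral. Our tracking theorem allows curved losses, allows different losses to be evaluated at different points, and has a constant determined by the directions alone. The convex sets used in its proof are borrowed from the theory of the Skorokhod problem \cite{dupuis,krejci}.

\subsection{Overview of results}
\begin{itemize}
\item Theorem \ref{th.track} is the main result. For losses with finitely many curvature directions, all iterates stay within $O(\mu)$ of the subgradient flow, uniformly in time and for every order of the data. Corollaries \ref{co.msd} and \ref{co.decay} give the consequences for constant and decaying step-sizes.
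\item Theorem \ref{th.size} gives a finite-time bound of order $\mu^2N\ln(1/\mu)$ for regularized problems.
\item Theorem \ref{th.curved} and Corollary \ref{co.generic} cover curved kinks, such as those of Euclidean and nuclear norms. They yield $O(\mu^2)$ for almost every linear perturbation of a strongly convex semi-algebraic problem.
\item Section \ref{sec.lower} shows that uniform sampling remains at order $\mu$, that the constant in Theorem \ref{th.track} is the right one, and that the structural conditions cannot be removed.
\end{itemize}

\section{ANALYSIS OF THE SUBGRADIENT RECURSION UNDER RESHUFFLING}
\subsection{Conditions on the Losses}
\begin{assumption}[\sc Convexity]\label{as.convex}
Each $Q_n$ is finite and convex, and $J(w)-\frac\nu2\|w\|^2$ is convex for some $\nu\ge0$. The value $\nu=0$ is allowed.
\end{assumption}

The \emph{subgradient flow} is the unique absolutely continuous solution of
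\begin{equation}\label{flow}
\bar w'(t)\in-\partial J(\bar w(t))\ \ \text{for almost all } t\ge0,\qquad \bar w(0)=\w_0^1 .
\end{equation}
If $J$ has a minimizer $w^\star$, then $\|\bar w(t)-w^\star\|\le e^{-\nu t}\|\bar w(0)-w^\star\|$, and $\bar w(t)$ converges to a minimizer \cite{brezis,bruck}.

\begin{definition}[\sc Curvature directions]
Let $\cA=-\cA$ be a finite, possibly empty, set of unit vectors. A function $P:\real^M\to\real$ is \emph{$\cA$-convex} if it is a pointwise limit of $C^2$ functions whose Hessians lie everywhere in the cone
\begin{equation}\label{cone}
\Big\{\sum_{a\in\cA}c_a\,aa\tran:\ c_a\ge0\Big\}.
\end{equation}
\end{definition}

No upper or lower bound is placed on the curvature. The class is closed under sums, and each of the following functions belongs to it for a suitable $\cA$.
\begin{enumerate}
\item \emph{Linear models.} Let $P(w)=\ell(h\tran w)$ with any convex $\ell:\real\to\real$. Mollifying $\ell$ shows that the directions $\pm h/\|h\|$ suffice. This covers hinge, absolute-value, quantile, Huber, logistic and Poisson losses, and $\ell_1$ penalties.
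\item \emph{Softmax and max-margin models.} The Hessian of $\ln\sum_j\exp(h_j\tran w+d_j)$ is $\frac12\sum_{j,l}\pi_j\pi_l(h_j-h_l)(h_j-h_l)\tran$, where $\pi$ is the softmax vector. The function $\max_j(h_j\tran w+d_j)$ is a limit of rescaled functions of this form.
\item \emph{Piecewise linear-quadratic functions.} Let $P$ be finite, convex, and quadratic on each of finitely many polyhedra covering $\real^M$. Across a facet with normal $a$, the gradient jumps by a nonnegative multiple of $a$. The Hessian of a mollification of $P$ therefore lies in \eqref{cone}, once $\cA$ contains the facet normals and an eigenbasis for the Hessian of each piece.
\end{enumerate}

\begin{assumption}[\sc Structure of the losses]\label{as.dir}
There is a set $\cA$ such that $Q_n=P_n+f_n$ for every $n$, where $P_n$ is $\cA$-convex and $f_n$ is convex with a $\delta$-Lipschitz gradient.
\end{assumption}

All the examples above satisfy this assumption with $\delta=0$. Smooth convex losses satisfy it with $\cA=\emptyset$.

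\subsection{A Monotonicity Property}
\begin{definition}[\sc Guard set]
A compact convex set containing $0$ is a \emph{guard} for $\cA$ if the following holds. Whenever $y$ maximizes a linear function $p\tran(\cdot)$ over the set,
\begin{equation}\label{guard}
a\in\cA,\quad a\tran p>0\quad\Longrightarrow\quad a\tran y\ge1 .
\end{equation}
\end{definition}

Sets of this type were used by Dupuis and Ishii \cite{dupuis}. Constructions by induction over subspaces, like the one behind part (b) below, appear in \cite{krejci,meshulam}. We include a proof in order to have explicit constants.

\begin{lemma}[\sc The constant $\Gamma$]\label{le.guard}
There is a smallest guard $B$. Let $\Gamma\define1+\max_{y\in B}\|y\|$.
\begin{enumerate}
\item[(a)] $B$ is the closed convex hull of the points reachable from $0$ by finitely many moves $y\mapsto y+ta$ with $a\in\cA$, $t\ge0$ and $a\tran(y+ta)\le1$. In particular, $\Gamma=1$ if $\cA=\emptyset$.
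\item[(b)] Let $\cA$ span a space of dimension $m\ge1$. Let $\theta$ be the smallest nonzero distance from an element of $\cA$ to the span of a subset of $\cA$. Then $\Gamma\le2(1+1/\theta)^{m-1}$.
\item[(c)] If every element of $\cA$ has the form $\pm e_j$ or $(\pm e_j\pm e_l)/\sqrt2$, then $\Gamma\le3M^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{ap.guard}.\end{proof}

Part (c) covers pairwise ranking losses, total-variation penalties on graphs, and Lov\'asz extensions of submodular functions, whatever the number of samples.

\begin{lemma}[\sc Monotonicity under displacement]\label{le.sign}
Let $b>0$ and $e\in\real^M$. Let $y$ be the projection of $e$ onto $2bB$, and set $p=e-y$. Let $q=y+\xi$ with $\|\xi\|\le b$. Then $\|q\|\le2\Gamma b$. Moreover, for every $\cA$-convex $P$, every $u\in\real^M$ and every $s\ge0$,
\begin{equation}\label{sign}
(g-g')\tran p\ge0\qquad\text{for all }g\in\partial P(u+sp+q),\ g'\in\partial P(u).
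\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{ap.sign}.\end{proof}

To see the purpose of this lemma, let $e$ be the error vector and let $\xi$ be the displacement within an epoch. With $s=1$, ordinary monotonicity gives only $(g-g')\tran e\ge-b\|g-g'\|$. This loss of order $b$ is what produces the classical $O(\mu)$ bound. In \eqref{sign} nothing is lost, and the same vector $p$ serves all samples and all displacements.

\subsection{Convergence Analysis}
We allow epoch $k$ to use a step-size $0<\mu_k\le\mu$. The corresponding flow times are $t_k\define N\sum_{j<k}\mu_j$.

\begin{theorem}[\sc Tracking for all time]\label{th.track}
Let Assumptions \ref{as.convex} and \ref{as.dir} hold, and suppose that the subgradients used in \eqref{rr} have norm at most $G>0$. Then, for every sequence of permutations, all $k$ and $i$, and all $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{track}
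\|\w_i^k-\bar w(t)\|\le2\Gamma NG\mu\,\big(1+\delta\min\{t,1/\nu\}\big).
\end{equation}
In particular, when $\delta=0$ the distance never exceeds $2\Gamma NG\mu$.

The condition on the subgradients holds for $G$-Lipschitz losses. It also holds if $J$ has a minimizer within distance $R$ of $\w_0^1$, all subgradients within $2R$ of that minimizer have norm at most $G$, and $3\Gamma(1+\delta/\nu)NG\mu\le R$. Here $\delta/\nu$ is read as $0$ when $\delta=0$.
\end{theorem}
\begin{proof}See Appendix \ref{ap.track}.\end{proof}

The proof treats one epoch at a time. Bound \eqref{track} therefore remains valid when the losses change between epochs, with the same $\cA$, $\delta$ and $\nu$, and the flow follows the current risk.

\begin{corollary}[\sc Steady-state performance]\label{co.msd}
In Theorem \ref{th.track}, let $\mu_k=\mu$. Suppose that either $\nu>0$, or $\delta=0$ and $J$ has a minimizer. Let $w^\star$ be the limit of the flow. Then
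\begin{equation}\label{msd}
{\rm MSD}\le4\Gamma^2(1+\delta/\nu)^2N^2G^2\mu^2 .
\end{equation}
\end{corollary}
\begin{proof}Let $k\to\infty$ in \eqref{track}.\end{proof}

With $\cA=\emptyset$ this recovers, for convex losses, a bound of the form given in \cite[Theorem 1]{ying}. With $\delta=0$, no condition number appears. If there are many minimizers, reshuffling selects the same one as the flow, up to $O(\mu)$. Uniform sampling has no such property. For the losses $|w-1|$ and $|w+1|$ started at $0$, the flow is constant, whereas uniform sampling performs a random walk until it leaves $(-1,1)$.

The corollary also applies to $Q_n=\frac12\dist(\cdot,C_n)^2$ for nonempty polyhedra $C_n$. Recursion \eqref{rr} is then the under-relaxed projection method. As $\mu\to0$, its limit points approach a single least-squares solution at rate $O(\mu)$. De Pierro conjectured such convergence for general convex sets, where it is false \cite{crw}.

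\begin{corollary}[\sc Decaying step-sizes]\label{co.decay}
Under the conditions of Theorem \ref{th.track}, the following hold for every sequence of permutations.
\begin{enumerate}
\item[(a)] If $\nu>0$ and $\mu_k=\alpha/(N(k+k_0))$ with $\alpha\nu>1$ and $k_0\ge0$, then $\|\w_i^k-w^\star\|^2=O(1/k^2)$.
\item[(b)] If $\delta=0$, $J$ has a minimizer, $\mu_k\to0$ and $\sum_k\mu_k=\infty$, then the iterates converge to a minimizer. Square summability of the step-sizes is not required.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{ap.track}.\end{proof}

\section{DEPENDENCE ON THE SAMPLE SIZE}
Bound \eqref{msd} holds for every order, and its constant involves all curvature directions. For regularized problems, a random order reduces the factor $N^2$ to $N$, up to a logarithm. In addition, only the terms that are non-smooth at the minimizer need to contribute to $\cA$.

\begin{theorem}[\sc Performance for regularized losses]\label{th.size}
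Let $Q_n=P_n+f_n+\frac\nu2\|w\|^2$ with $\nu>0$, where $P_n$ is $\cA$-convex, $f_n$ is convex, and $P_n+f_n$ is $G$-Lipschitz. Suppose that $f_n$ is differentiable at $w^\star$ and that
\begin{equation}\label{onepoint}
f_n(w^\star+q)\le f_n(w^\star)+\nabla f_n(w^\star)\tran q+\tfrac{\delta_n}2\|q\|^2\qquad\text{for all }q.
\end{equation}
Let $\bar\delta$ be the average of the $\delta_n$, and let $\w_j$ be the iterate after $j$ steps of \eqref{rr}. If $\|\w_0\|\le G/\nu$ and $\mu\nu\le1/e$, then for all $j$,
\begin{equation}\label{size}
\Ex\|\w_j-w^\star\|^2\le\frac{2\|\w_0-w^\star\|^2}{(1+\mu\nu)^j}
+700\,\Gamma^2\Big(1+\frac{\bar\delta}\nu\Big)G^2\mu^2N\ln\frac1{\mu\nu}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{ap.size}.\end{proof}

For $T\ge30$ iterations, the choice $\mu=3\ln T/(\nu T)$ gives
\begin{equation}
\Ex\|\w_T-w^\star\|^2=O\!\left(\Gamma^2\Big(1+\frac{\bar\delta}\nu\Big)\frac{G^2}{\nu^2}\cdot\frac{N\ln^3T}{T^2}\right).
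\end{equation}
The order $N/T^2$ is the one known to be tight for smooth losses \cite{mkr,rajput,cha}.

As an example, consider the support vector machine with features $h_n$ and labels $\gamma_n=\pm1$:
\begin{equation}\label{svm}
Q_n(w)=\max\{0,1-\gamma_nh_n\tran w\}+\tfrac\nu2\|w\|^2,\qquad m_n\define\gamma_nh_n\tran w^\star-1 .
\end{equation}
If $m_n=0$, assign the hinge to $P_n$. Otherwise assign it to $f_n$. In the second case, the hinge exceeds its linearization at $w^\star$ by at most
\[
(|h_n\tran q|-|m_n|)_+\le\frac{(h_n\tran q)^2}{4|m_n|},
\]
so \eqref{onepoint} holds with $\delta_n=\|h_n\|^2/(2|m_n|)$. The theorem thus applies to every data set, with no non-degeneracy condition. The constant $\Gamma$ involves only the features that lie exactly on the margin.

\section{LOSSES WITH CURVED KINKS}
Euclidean norms, nuclear norms and maxima of curved functions need not satisfy Assumption \ref{as.dir}. For such losses we use a local condition. It asks that the risk be sharp along a subspace, and that subgradients vary slowly in the remaining directions.

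\begin{assumption}[\sc Condition at the minimizer]\label{as.local}
There are a subspace $W$ and constants $c,\delta>0$ with the following properties, where $\Pi$ is the orthogonal projector onto $W^\perp$. First,
\begin{equation}\label{sharp}
J(w^\star+y)\ge J(w^\star)+c\|y\|\qquad\text{for all }y\in W.
\end{equation}
Second, for all $n$ and all $q$ in a neighborhood of $0$,
\begin{equation}\label{calm}
\|\Pi(g-g')\|\le\delta\|q\|\qquad\text{for all }g\in\partial Q_n(w^\star+q),\ g'\in\partial Q_n(w^\star).
\end{equation}
\end{assumption}

\begin{theorem}[\sc Performance with curved kinks]\label{th.curved}
Let Assumptions \ref{as.convex} and \ref{as.local} hold with $\nu>0$. Fix $R>0$, and let $G\ge c$ bound all subgradients within distance $2R$ of $w^\star$. There is $\mu_0>0$ such that, for all $\mu\le\mu_0$ and all initial points within $R$ of $w^\star$, random reshuffling satisfies
\begin{equation}\label{curved}
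{\rm MSD}\le400\Big(1+\frac{3N\delta}\nu\Big)^2\frac{N^2G^4}{c^2}\,\mu^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{ap.curved}.\end{proof}

Unlike Theorem \ref{th.track} and the smooth result in \cite{ying}, this theorem depends on the order being redrawn. Section \ref{sec.three} shows that it fails for a fixed order.

Assumption \ref{as.local} holds for typical problems. We call a family of losses \emph{tame} if its members are definable in one o-minimal structure \cite{vdd}. This includes all semi-algebraic losses, and all losses built from them with finitely many exponentials and logarithms.

\begin{corollary}[\sc Almost every tame problem]\label{co.generic}
Let the losses be tame and satisfy Assumption \ref{as.convex} with $\nu>0$. For every $\zeta\in\real^M$ outside a set of dimension at most $M-1$, random reshuffling on the losses $Q_n(w)-\zeta\tran w$ has ${\rm MSD}=O(\mu^2)$.
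\end{corollary}
\begin{proof}See Appendix \ref{ap.generic}.\end{proof}

The geometric input to this corollary comes from \cite{bhs,ddj}, where it was developed for independent gradient noise. The dimension count follows the approach of \cite{bdl}.

\section{LOWER BOUNDS AND EXAMPLES}\label{sec.lower}
\subsection{Uniform Sampling}
Under \eqref{calm}, the vector $\Pi g$ is the same for all $g\in\partial Q_n(w^\star)$. Let $\mathcal K$ be the average over $n$ of its squared norm. If the subgradients grow at most linearly, then \eqref{calm} extends to all $q$ after $\delta$ is increased.

\begin{lemma}[\sc Uniform sampling stays at order $\mu$]\label{le.us}
If \eqref{calm} holds for all $q$, then the iterates of uniform sampling satisfy
\[
\limsup_{j\to\infty}\Ex\|\w_j-w^\star\|^2\ge\frac{\mu\mathcal K}{4\delta+2\mu\delta^2}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{ap.lower}.\end{proof}

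For \eqref{svm}, the lemma applies with $W$ equal to the span of the features on the margin. Reshuffling is then better by a full power of $\mu$, unless every sample subgradient at $w^\star$ lies in $W$.

\subsection{Optimality of the Constant}
\begin{theorem}[\sc The directions determine the constant]\label{th.lower}
Let $\cA\ne\emptyset$, $N=2$, $\mu>0$ and $\w_0^1=0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are $\cA$-convex $2$-Lipschitz losses, changing between epochs, for which the flow stays at $0$ and the iterates in the order $(1,2)$ reach distance at least $(\Gamma-1-\eta)\mu$.
\item[(b)] Suppose that $\cA$ contains two vectors at an angle $2\arctan s$, with $0<s\le1$. Then there are fixed $\cA$-convex $4$-Lipschitz losses for which the flow stays at $0$ and the iterates, in any order, reach distance at least $\mu/(2s)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap.lower}.\end{proof}

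In case (a), Theorem \ref{th.track} gives the upper bound $8\Gamma\mu$. Since $\Gamma\ge2$, this is optimal within a factor of $16$ for every $\cA$. An infinite set of unit vectors contains pairs at arbitrarily small angles. By (b), a set of directions therefore admits a uniform $O(\mu)$ tracking constant if and only if it is finite.

The constant can be large. Projection onto a hyperplane $a\tran y=1$ is always a permitted move in Lemma \ref{le.guard}(a). Since cyclic projections converge, $B$ contains a solution of every consistent system of such equations. The directions $e_1$ and $(e_{j+1}-2e_j)/\sqrt5$, $j<M$, thus give $\Gamma\ge2^{M-1}$.

\subsection{Three Examples in the Plane}\label{sec.three}
We write $w=(u,v)$ and take $N=2$.

\emph{1) Smoothness cannot replace finitely many directions.} Let $H(w)$ equal $\|w\|^2/2$ for $\|w\|\le1$ and $\|w\|-1/2$ otherwise, and let $Q_{1,2}=H(w)-u\pm2v$. These losses are convex, Lipschitz and smooth. The point $(1,0)$ minimizes $J$, so the flow started there is constant.

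Each step of \eqref{rr} changes $v$ by at least $\mu$. Hence one of any two consecutive iterates has $|v|\ge\mu/2$. Each step also adds $\mu(1-u/\|w\|)\ge0$ to $u$. If $u$ stayed bounded, its gain over two steps would be bounded away from zero. Therefore $u\to\infty$, for every $\mu>0$ and every order.

\emph{2) The exceptional set in Corollary \ref{co.generic} is needed.} Let
\[
Q_{1,2}=\|w\|-u\pm2v+\tfrac12\|w\|^2,
\]
so that $w^\star=0$. Take $\mu\le1/64$ and $U=\mu^{2/3}/4\ge\mu$. We have $|v_{j+1}-(1-\mu)v_j|\ge\mu$, so again one of any two consecutive iterates has $|v|\ge\mu/2$.

Every step satisfies $u_{j+1}\ge(1-\mu)u_j$. If $u_j\le U$ and $|v_j|\ge\mu/2$, the step gains in addition at least
\[
\mu\Big(1-\big(1+\tfrac{\mu^2}{4U^2}\big)^{-1/2}\Big)\ge\frac{\mu^3}{16U^2}=4\mu U .
\]
If $u_j$ and $u_{j+1}$ are both at most $U$, it follows that $u_{j+2}\ge u_j+2\mu U$. Otherwise $u_{j+2}\ge(1-2\mu)U$. Thus $\liminf_j u_j\ge(1-2\mu)U$, and ${\rm MSD}\ge\mu^{4/3}/18$ for every order.

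\emph{3) Reshuffling can beat both uniform sampling and a fixed order.} Let
\[
Q_1=\max\{v,\,u^2-v\}+u+\tfrac12v^2,\qquad Q_2=\max\{-v,\,u^2+v\}-u+\tfrac12v^2 .
\]
Then $J=\frac12\|w\|^2+\max\{|v|,u^2/2\}$ and $w^\star=0$. Assumption \ref{as.local} holds for all $q$, with $W$ the $v$-axis, $c=1$, $\delta=2$ and $\mathcal K=1$. By Theorem \ref{th.curved}, reshuffling has ${\rm MSD}=O(\mu^2)$, uniformly over bounded sets of initial points. By Lemma \ref{le.us}, uniform sampling has ${\rm MSD}\ge\mu/(8+8\mu)$.

Now let $\mu<1$ and $v_0=\mu/(2-\mu)$, and use the fixed order $(1,2)$ from $(\sqrt\mu,v_0)$. Since $2v_0>\mu$, only the first branch of each maximum is active, and the iterates cycle:
\[
(\sqrt\mu,\,v_0)\ \longmapsto\ (\sqrt\mu-\mu,\,-v_0)\ \longmapsto\ (\sqrt\mu,\,v_0).
\]
From this point the fixed order has ${\rm MSD}\ge\mu$, and shuffling only once has ${\rm MSD}\ge\mu/2$.

\section{Concluding Remarks}
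For linear, softmax, max-margin and piecewise linear-quadratic models, the $O(\mu^2)$ accuracy of reshuffling needs neither smoothness nor strong convexity, and it holds along the whole trajectory. For other tame convex losses with a strongly convex risk, it holds generically in steady state. Table \ref{tab} collects the results.

There are two limitations. First, the bounds concern the iterates. At a kink, a deviation of order $\mu$ still costs order $\mu$ in the risk. Second, $\Gamma$ can be exponential in the dimension. Its optimality for every $\cA$ is proved only for losses that change between epochs. Whether fixed losses and a random order admit a much smaller constant in mean square remains open.

\begin{table}[h]
\caption{Steady-state mean-square deviation of recursion \eqref{rr}.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Losses & Strong convexity & Order & MSD & Source\\ \hline\hline
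Smooth & required & any & $O(\mu^2)$ & \cite{ying}\\ \hline
General convex & required & any & $O(\mu)$ & \cite{nedic}\\ \hline
$\cA$-convex & not required & any & $O(\mu^2)$ & Corollary \ref{co.msd}\\ \hline
Regularized, such as \eqref{svm} & required & random & $O(\mu^2N\ln(1/\mu))$ & Theorem \ref{th.size}\\ \hline
Tame, generic & required & reshuffled & $O(\mu^2)$ & Corollary \ref{co.generic}\\ \hline
Tame, exceptional & present & any & can be $\Omega(\mu^{4/3})$ & Section \ref{sec.three}\\ \hline
\end{tabular}
\end{table}

\appendices
\section{Proof of Lemma \ref{le.guard}}\label{ap.guard}
If $\cA=\emptyset$, then $B=\{0\}$. Otherwise, we first construct guards with the radii required in (b) and (c), and then prove (a).

\emph{A guard for (b).} Let $r_0=0$ and $r_j=2(1+1/\theta)^{j-1}-1$ for $j\ge1$. Let $L$ range over the spans of subsets of $\cA$, including $\{0\}$, and set
\[
B'=\big\{y:\ \dist(y,L)^2\le r_m^2-r_{\dim L}^2\ \text{ for all }L\big\}.
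\]
This set is closed and convex and contains $0$. The constraint for $L=\{0\}$ gives $\|y\|\le r_m$.

Let $y\in B'$ and $a\in\cA$ with $a\tran y<1$. We claim that $y+ta\in B'$ for small $t>0$. Constraints with $a\in L$ are unchanged by this move, and slack constraints remain valid. Consider a tight constraint with $a\notin L$ and $j=\dim L$. Write $y=y_L+y'$ with $y_L\in L$ and $y'\perp L$. Since $\|y'\|^2=r_m^2-r_j^2$ and $\|y\|\le r_m$, we have $\|y_L\|\le r_j$.

Let $\hat a$ be the unit vector along the component of $a$ orthogonal to $L$. The constraint for $L+\real a$ reads $\|y'\|^2-(\hat a\tran y)^2\le r_m^2-r_{j+1}^2$. Hence $|\hat a\tran y|\ge r_{j+1}-r_j$, and
\[
|a\tran y'|=\dist(a,L)\,|\hat a\tran y|\ge r_j+1 .
\]
Here we used $\dist(a,L)=1$ for $j=0$, and $\dist(a,L)\ge\theta$ for $j\ge1$. If $a\tran y'$ were positive, we would get $a\tran y\ge1$. So it is negative, and $\dist(y+ta,L)^2$ has derivative $2a\tran y'<0$ at $t=0$. This proves the claim.

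If such a point $y$ maximizes $p\tran(\cdot)$ over $B'$, the claim forces $a\tran p\le0$. This is \eqref{guard}.

\emph{A guard for (c).} Let $B'$ be the convex hull of all signed permutations of $\sqrt2\,(1,2,\dots,M)$. It contains $0$ and has radius at most $\sqrt2M^{3/2}$. For every vertex $y$ and every $a\in\cA$, we have $|a\tran y|\ge1$, and the reflection $y-2(a\tran y)a$ is also a vertex. If $y$ maximizes $p\tran(\cdot)$ and $a\tran p>0$, comparison with the reflection gives $a\tran y\ge0$, and hence $a\tran y\ge1$. Every maximizer is a convex combination of maximizing vertices, so \eqref{guard} holds.

\emph{Proof of (a).} Let $\mathcal R$ be the closure of the reachable set, and let $B'$ be any guard. Suppose that a permitted move takes $y\in B'$ to $y^+=y+ta\notin B'$. Let $y'$ be the projection of $y^+$ onto $B'$, and let $p=y^+-y'\ne0$. The point $y'$ maximizes $p\tran(\cdot)$ over $B'$, so
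\[
0\ge p\tran(y-y')=\|p\|^2-t\,a\tran p .
\]
Thus $a\tran p>0$ and $a\tran y^+=a\tran y'+a\tran p>1$, which is not permitted. Therefore $\mathcal R$ lies in every guard, and in particular it is compact.

Conversely, let $y$ maximize $p\tran(\cdot)$ over $\mathcal R$, and let $a\tran p>0$. If $a\tran y<1$, the reachable points near $y$ can be moved a fixed distance along $a$, which contradicts maximality. So $a\tran y\ge1$. This inequality passes to convex combinations of maximizers. The convex hull of $\mathcal R$ is therefore a guard, and it is the smallest one.

\section{Proof of Lemma \ref{le.sign}}\label{ap.sign}
First, $\|q\|\le2b(\Gamma-1)+b\le2\Gamma b$. Let $r=sp+q$. The point $y$ maximizes $p\tran(\cdot)$ over $2bB$. By \eqref{guard},
\begin{equation}\label{conform}
a\in\cA,\quad a\tran p>0\quad\Longrightarrow\quad a\tran r\ge2b-b>0 .
\end{equation}
Since $\cA$ is finite and symmetric, \eqref{conform} gives $(a\tran p)(a\tran r')\ge0$ for all $a\in\cA$ and all $r'$ near $r$. Hence $p\tran Hr'\ge0$ for every matrix $H$ in the cone \eqref{cone}.

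Let $P^{(l)}$ be $C^2$ functions with Hessians in this cone that converge pointwise to $P$. Integrating the Hessian along a segment gives
\[
p\tran\nabla P^{(l)}(u_1)\ge p\tran\nabla P^{(l)}(u_0)
\]
for all $u_1$ near $u+r$ and $u_0$ near $u$, in neighborhoods independent of $l$. The gradients of $P^{(l)}$ converge to that of $P$ wherever $P$ is differentiable \cite[Theorem 24.5]{rock}. So the same inequality holds for $P$ at such pairs of points. The subdifferential of a finite convex function is the convex hull of the limits of nearby gradients \cite[Theorem 25.6]{rock}. Taking limits and convex combinations on each side proves \eqref{sign}.

\section{Proof of Theorem \ref{th.track} and Corollary \ref{co.decay}}\label{ap.track}
Let $b=\mu NG$. Any two iterates of one epoch are within distance $b$ of each other. Let $z(t)$ be the piecewise linear path with $z(t_k)=\w_0^k$. On $[t_k,t_{k+1}]$ it is a convex combination of $\w_0^k$ and $\w_N^k$. Therefore
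\[
\|\w_i^k-z(t)\|\le b,\qquad z'(t)=-\frac1N\sum_{i=1}^Ng_i^k .
\]
Let $e(t)=z(t)-\bar w(t)$, and let $y(t)$ be its projection onto $2bB$. Set $p=e-y$ and $D=\|p\|$. Then
\begin{equation}\label{split}
\w_i^k=\bar w(t)+p+q_i,\qquad q_i\define y+\big(\w_i^k-z(t)\big),
\end{equation}
and each $q_i$ has the form required in Lemma \ref{le.sign}.

Fix $t$, and choose any $\hat g_n\in\partial Q_n(\bar w(t)+p)$ for $n=1,\dots,N$. Apply Lemma \ref{le.sign} to $P_n$ with $u=\bar w(t)+p$ and $s=0$, and apply the Lipschitz bound to $\nabla f_n$. This gives
\begin{equation}\label{leg1}
\big(g_i^k-\hat g_{\bsigma^k(i)}\big)\tran p\ge-2\Gamma b\,\delta D .
\end{equation}
The average $\hat g$ of the $\hat g_n$ belongs to $\partial J(\bar w(t)+p)$. By \eqref{flow} and Assumption \ref{as.convex}, for almost all $t$,
\begin{equation}\label{leg2}
\big(\hat g+\bar w'(t)\big)\tran p\ge\nu D^2 .
\end{equation}
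Every index occurs exactly once in the epoch. Averaging \eqref{leg1} over $i$ and adding \eqref{leg2} therefore yields
\[
\tfrac12(D^2)'=p\tran\big(z'-\bar w'\big)\le-\nu D^2+2\Gamma b\,\delta D .
\]
The function $D$ is absolutely continuous, and $D'=0$ almost everywhere on $\{D=0\}$. Hence
\begin{equation}\label{ode}
D'\le-\nu D+2\Gamma b\,\delta\qquad\text{almost everywhere}.
\end{equation}
Since $D(0)=0$, we obtain $D(t)\le2\Gamma b\,\delta\min\{t,1/\nu\}$. Together with \eqref{split} and $\|q_i\|\le2\Gamma b$, this proves \eqref{track}.

For the last assertion of the theorem, use induction on $k$. Suppose that the subgradients before epoch $k$ are bounded by $G$. The flow stays within $R$ of the minimizer. By \eqref{track}, $\w_0^k$ is within $R+2\Gamma(1+\delta/\nu)b\le2R-b$ of it. Step by step, epoch $k$ then stays in the ball of radius $2R$, where the bound $G$ applies.

\emph{Corollary \ref{co.decay}(a).} In epoch $k$, inequality \eqref{ode} holds with $b$ replaced by $b_k=\mu_kNG$. Let $D_k=\dist(e(t_k),2b_kB)$. Replacing $b_k$ by $b_{k+1}$ changes the distance by at most $2\Gamma(b_k-b_{k+1})$. Thus
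\[
D_{k+1}\le e^{-\alpha\nu/(k+k_0)}D_k+O(k^{-2}).
\]
Unrolling gives $D_k=O\big(k^{-\alpha\nu}\sum_{j\le k}j^{\alpha\nu-2}\big)=O(1/k)$. Also, $\|\bar w(t_k)-w^\star\|=O(k^{-\alpha\nu})$. The result follows from \eqref{split}.

\emph{Corollary \ref{co.decay}(b).} Apply Theorem \ref{th.track} from epoch $j$ onward, with the flow restarted at $\w_0^j$. That flow converges to a minimizer. So the iterates are bounded, and all their limit points lie within $2\Gamma NG\sup_{k\ge j}\mu_k$ of one minimizer. Letting $j\to\infty$ shows that there is a single limit point and that it minimizes $J$.

\section{Proof of Theorem \ref{th.size}}\label{ap.size}
Let $\ell_n=P_n+f_n$, and let $n_j$ be the index used at step $j$. The recursion is $\w_j=(1-\mu\nu)\w_{j-1}-\mu g_j$ with $g_j\in\partial\ell_{n_j}(\w_{j-1})$. By induction, $\|\w_j\|\le G/\nu$ and $\|\w_j-\w_{j-1}\|\le2\mu G$.

Choose $g_n^\star\in\partial\ell_n(w^\star)$ with average $-\nu w^\star$. Following the idea of \cite{mkr}, we remove the motion caused by these vectors:
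\[
S_j\define\sum_{l\le j}\big(g^\star_{n_l}+\nu w^\star\big),\qquad z_j\define\w_j-w^\star+\mu S_j .
\]
Then
\begin{equation}\label{zrec}
z_j-z_{j-1}=-\mu\big(g_j-g^\star_{n_j}\big)-\mu\nu(\w_{j-1}-w^\star).
\end{equation}
Moreover, $\xi_j\define\w_{j-1}-w^\star-z_j$ satisfies $\|\xi_j\|\le\mu(2G+\|S_j\|)$.

\emph{Size of the displacement.} Complete epochs contribute nothing to $S_j$. It is therefore a partial sum, in a uniformly random order, of $N$ vectors with zero sum and mean-square norm at most $G^2$. After $i$ terms, the second moment of such a sum is at most $\frac{i(N-i)}{N-1}G^2$ \cite[Lemma 1]{ying}, and the sum vanishes if $N=1$. So $\Ex\|S_j\|^2\le NG^2$.

A transposition in the permutation changes $\|S_j\|$ by at most $2G$. The martingale obtained by revealing the permutation one entry at a time thus has increments bounded by $2G$. Azuma's inequality gives
\[
\mathbb P\big(\|S_j\|>G\sqrt N+s\big)\le e^{-s^2/(8NG^2)} .
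\]
Let $L=\ln(1/(\mu\nu))\ge1$ and $b=7\mu G\sqrt{NL}$. Taking $s=4G\sqrt{NL}$, we obtain
\begin{equation}\label{tail}
\Ex\|\xi_j\|^2\le b^2,\qquad\mathbb P(\|\xi_j\|>b)\le(\mu\nu)^2 .
\end{equation}

\emph{One step.} Let $y_j$ be the projection of $z_j$ onto $2bB$. Set $p_j=z_j-y_j$ and $q_j=y_j+\xi_j$, so that $\w_{j-1}=w^\star+p_j+q_j$. The squared distance to a convex set is convex, so
\begin{equation}\label{cvx}
\|p_j\|^2\le\|p_{j-1}\|^2+2p_j\tran(z_j-z_{j-1}).
\end{equation}
Since $0\in B$, we have $p_j\tran y_j\ge0$. Hence
\begin{equation}\label{regterm}
2p_j\tran(\w_{j-1}-w^\star)\ge\|p_j\|^2-\|\xi_j\|^2 .
\end{equation}
For any convex $F$, with $g\in\partial F(w^\star+p+q)$ and $g^\star\in\partial F(w^\star)$, the two subgradient inequalities give
\begin{equation}\label{breg}
(g-g^\star)\tran p\ge-\big[F(w^\star+q)-F(w^\star)-(g^\star)\tran q\big].
\end{equation}
If $\|\xi_j\|\le b$, apply Lemma \ref{le.sign} to $P_{n_j}$ with $u=w^\star$ and $s=1$, and apply \eqref{breg} and \eqref{onepoint} to $f_{n_j}$. Otherwise apply \eqref{breg} to $\ell_{n_j}$. In both cases,
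\[
\big(g_j-g_{n_j}^\star\big)\tran p_j\ge-2\delta_{n_j}\Gamma^2b^2-2G\|q_j\|\,\mathbf 1\{\|\xi_j\|>b\}.
\]
We have $\Ex\delta_{n_j}=\bar\delta$ and $\Ex\|q_j\|^2\le4\Gamma^2b^2$. By \eqref{tail} and the Cauchy--Schwarz inequality, the expectation of the right side is at least $-2\bar\delta\Gamma^2b^2-4G\Gamma b\mu\nu$.

Substitute this bound, \eqref{zrec} and \eqref{regterm} into \eqref{cvx}, and use $8\mu G\le2b$:
\[
(1+\mu\nu)\Ex\|p_j\|^2\le\Ex\|p_{j-1}\|^2+\mu\nu\,\Gamma^2b^2\big(3+4\bar\delta/\nu\big).
\]
It follows that
\[
\Ex\|p_j\|^2\le(1+\mu\nu)^{-j}\|\w_0-w^\star\|^2+\Gamma^2b^2\big(3+4\bar\delta/\nu\big).
\]
Finally, $\w_j-w^\star=p_j+(y_j-\mu S_j)$, and the second term has mean square at most $4\Gamma^2b^2$. The steady-state part of the error is thus at most $14(1+\bar\delta/\nu)\Gamma^2b^2$, which gives \eqref{size}.

\section{Proof of Theorem \ref{th.curved}}\label{ap.curved}
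Translate so that $w^\star=0$, and let $b=\mu NG$. Consider one epoch, with permutation $\sigma$, subgradients $g_i$, and iterates $z=w_0,w_1,\dots,w_N=z^+$.

\emph{Step 1: a first bound.} Take $\mu$ so small that $b\le R$, $\mu N\nu\le1$ and $5\mu NG^2\le\nu R^2$. If $\|z\|\le R$, the epoch stays in the ball of radius $2R$, and its iterates are within $b$ of each other. Then $g_i\tran z\ge Q_{\sigma(i)}(z)-Q_{\sigma(i)}(0)-2Gb$. Summing over $i$, as in \cite{nedic}, gives
\[
\|z^+\|^2\le(1-\mu N\nu)\|z\|^2+5b^2 .
\]
So all epochs start in the ball of radius $R$. After a deterministic number of epochs, $\|z\|^2\le6\mu NG^2/\nu$. We consider only these later epochs. For small $\mu_0$, they satisfy
\begin{equation}\label{small}
\max\{4\delta,\nu\}\,(\|z\|+b)\le c,
\end{equation}
and \eqref{calm} applies to all $q$ with $\|q\|\le\|z\|+2b$. All points $q$ used below are in this range.

Choose $g_n^\star\in\partial Q_n(0)$ with zero sum, and let
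\[
\phi_n(w)=Q_n(w)-Q_n(0)-(g_n^\star)\tran w,\qquad h_i=g_i-g^\star_{\sigma(i)}\in\partial\phi_{\sigma(i)}(w_{i-1}).
\]
Then $z^+=z-\mu\sum_ih_i$, and $\phi_n$ is $2G$-Lipschitz on the ball of radius $2R$. By \eqref{calm}, $\|\Pi h\|\le\delta\|q\|$ for $h\in\partial\phi_n(q)$. Define
\[
\rho=\frac{8Gb}c,\qquad\bar\rho=\frac{10Gb}c\ge\rho+2b,\qquad x=\Pi z,\qquad d=\big(\|z-x\|-\rho\big)_+ ,
\]
and define $x^+$ and $d^+$ from $z^+$ in the same way. The squared distance from $z$ to the ball $\{y\in W:\|y\|\le\rho\}$ is $\|x\|^2+d^2$.

\emph{Step 2: attraction along $W$.} Let $y$ be the projection of $z^+$ onto this ball. Then $p\define z^+-y=x^++\tau y$, where $\tau\ge0$ and $\tau\|y\|=d^+$. If $\tau>0$, then $\|y\|=\rho$.

Let $\xi_i=w_{i-1}-z^+$, so that $w_{i-1}-p=y+\xi_i$, and choose $h_i'\in\partial\phi_{\sigma(i)}(y+\xi_i)$. Monotonicity gives $h_i\tran p\ge(h_i')\tran p$. Furthermore,
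\begin{align*}
(h_i')\tran x^+&\ge-\delta\bar\rho\,(\|x\|+b),\\
(h_i')\tran y&\ge\phi_{\sigma(i)}(y+\xi_i)-\phi_{\sigma(i)}(\xi_i)\ge\phi_{\sigma(i)}(y)-4Gb .
\end{align*}
By \eqref{sharp}, $\sum_n\phi_n(y)\ge Nc\|y\|$. Also, $\tau(c\|y\|-4Gb)=cd^+/2$. Convexity of the squared distance, as in \eqref{cvx}, now gives
\begin{equation}\label{normal}
\|x^+\|^2+(d^+)^2\le\|x\|^2+d^2-\mu Nc\,d^++2\mu N\delta\bar\rho\,(\|x\|+b).
\end{equation}

\emph{Step 3: contraction along $W^\perp$.} We have the identity
\begin{equation}\label{ident}
\|x^+\|^2-\|x\|^2=-\mu\sum_{i=1}^N\big(h_i\tran x+h_i\tran x^+\big).
\end{equation}
For $\hat x\in\{x,x^+\}$, the point $q=w_{i-1}-\hat x$ has norm at most $\bar\rho+d^+$. Monotonicity between $w_{i-1}$ and $q$ gives
\[
h_i\tran\hat x\ge-\epsilon,\qquad\epsilon\define\delta(\bar\rho+d^+)(\|x\|+b).
\]
One of the $2N$ terms in \eqref{ident} is better on average. Let $\mathbb E_z$ denote expectation conditioned on the earlier epochs. The first sample is uniform and is evaluated at $z$, so $\mathbb E_zh_1\in\partial J(z)$. Strong monotonicity of $\partial J$ between $z$ and $z-x$ gives
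\[
\mathbb E_z\,h_1\tran x\ge\nu\|x\|^2-\delta\|z-x\|\,\|x\|\ge\nu\|x\|^2-\mathbb E_z\epsilon .
\]
This is the only place where randomness is used. From \eqref{ident},
\begin{equation}\label{tangent}
\mathbb E_z\|x^+\|^2\le(1-\mu\nu)\|x\|^2+2\mu N\,\mathbb E_z\epsilon .
\end{equation}

\emph{Step 4: combination.} Let $\Phi=2\|x\|^2+d^2$. Add \eqref{normal} and \eqref{tangent}, and use \eqref{small}:
\[
\mathbb E_z\Phi^+\le\Phi-\mu\nu\|x\|^2-\tfrac12\mu Nc\,\mathbb E_zd^++4\mu N\delta\bar\rho\,(\|x\|+b).
\]
By \eqref{small} and $d\le d^++b$, we have $cd^+\ge\nu(d^+)^2\ge\nu(d^2/2-b^2)$. Also,
\[
4N\delta\bar\rho\|x\|\le\tfrac\nu2\|x\|^2+8N^2\delta^2\bar\rho^2/\nu .
\]
Therefore
\[
\mathbb E_z\Phi^+\le\Big(1-\frac{\mu\nu}4\Big)\Phi+\frac{\mu\nu}2\Big(\frac{4N\delta\bar\rho}\nu+b\Big)^2,
\]
and $\limsup_k\Ex\Phi\le2(4N\delta\bar\rho/\nu+b)^2$. Every iterate of the epoch has norm at most $\sqrt\Phi+\rho+b$. Hence $\sqrt{\rm MSD}\le(2+6N\delta/\nu)\bar\rho$, which is \eqref{curved}.

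\section{Proof of Corollary \ref{co.generic}}\label{ap.generic}
We use the following consequence of Verdier stratification, known as the reinforced projection formula \cite{bhs}; see also \cite{ddj}. Let $F:\real^M\to\real$ be definable and locally Lipschitz. Then $\real^M$ has a finite partition into definable $C^2$ manifolds, on each of which $F$ is $C^2$, with this property. For every manifold $X$ in the partition and every $w\in X$, there is $C$ such that
\begin{equation}\label{verdier}
\|\Pi_{T_wX}\,g-\nabla_XF(w)\|\le C\|w'-w\|
\end{equation}
for all $w'$ near $w$ and all Clarke subgradients $g$ of $F$ at $w'$. Here $\Pi_{T_wX}$ projects onto the tangent space, and $\nabla_XF$ is the gradient along $X$. For convex $F$, Clarke subgradients are the usual ones.

Apply this result to each $Q_n$. Take a finite partition into definable $C^1$ manifolds that refines all $N$ partitions \cite{vdd}. For $w$ in a manifold $X$ of the refinement, let $W(w)=(T_wX)^\perp$. The space $T_wX$ is contained in the tangent space at $w$ of each original partition. So \eqref{verdier}, used at $w'$ and at $w$, gives \eqref{calm} at the point $w$ with the subspace $W(w)$. This property is unaffected by subtracting $\zeta\tran w$ from the losses. Taking $q=0$ shows that $\partial J(w)$ lies in a translate of $W(w)$.

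Let $E(w)$ be the boundary of $\partial J(w)$ within that translate. It is empty if $W(w)=\{0\}$. Otherwise it has dimension at most $M-\dim X-1$. The family $\{E(w):w\in X\}$ is definable, so its union has dimension at most $M-1$ \cite{vdd}. Let $E$ be the union of these sets over the finitely many manifolds $X$.

Let $\zeta\notin E$, and let $w^\star$ minimize $J(w)-\zeta\tran w$. Then $\zeta\in\partial J(w^\star)\setminus E(w^\star)$. Hence there is $c>0$ such that $\zeta+y\in\partial J(w^\star)$ for all $y\in W(w^\star)$ with $\|y\|\le c$. The subgradient inequality gives \eqref{sharp} for the perturbed risk, and Theorem \ref{th.curved} applies.

\section{Proof of Lemma \ref{le.us} and Theorem \ref{th.lower}}\label{ap.lower}
\emph{Lemma \ref{le.us}.} Let $z_j=\w_j-w^\star$, and let $g$ be the subgradient used in the next step. By \eqref{calm} and $0\in\partial J(w^\star)$,
\[
\big\|\Ex[\Pi g\mid z_j]\big\|\le\delta\|z_j\|,\qquad\Ex\big[\|\Pi g\|^2\mid z_j\big]\ge\tfrac12\mathcal K-\delta^2\|z_j\|^2 .
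\]
Consequently,
\[
\Ex\|\Pi z_{j+1}\|^2\ge\Ex\|\Pi z_j\|^2+\tfrac12\mu^2\mathcal K-(2\mu\delta+\mu^2\delta^2)\,\Ex\|z_j\|^2 .
\]
If the claimed bound failed, then $\Ex\|\Pi z_j\|^2$ would eventually increase by a fixed positive amount at every step, while $\Ex\|z_j\|^2$ stayed bounded. This is impossible.

\emph{Theorem \ref{th.lower}(a).} For $a\in\cA$ and $0<\varepsilon\le1$, consider an epoch with losses
\[
Q_1(w)=a\tran w,\qquad Q_2(w)=-a\tran w+\varepsilon(-a\tran w)_+ .
\]
Their average is minimized at $0$, so the flow does not move. In the order $(1,2)$, the epoch maps $w$ to $w+\varepsilon\mu a$ whenever $a\tran w<\mu$. Every move in Lemma \ref{le.guard}(a) splits into moves of length at most one, each starting from a point with $a\tran y<1$. Such epochs therefore lead to $\mu y$ for every reachable $y$. The supremum of $\|y\|$ over these points is $\Gamma-1$.

\emph{Theorem \ref{th.lower}(b).} Choose orthonormal coordinates $(u,v)$ in the plane of the two vectors, so that they are proportional to $(\pm s,1)$. Let
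\[
Q_{1,2}=(v-su)_++(-v-su)_+\pm2v .
\]
These losses are $\cA$-convex and $4$-Lipschitz, and $0$ minimizes their average. Each step changes $v$ by at least $\mu$, so one of any two consecutive iterates has $|v|\ge\mu/2$. The coordinate $u$ never decreases. It increases by at least $\mu s$ whenever $|v|\ge\mu/2$ and $u<\mu/(2s)$. It therefore reaches $\mu/(2s)$ after finitely many steps.

\end{document}
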